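# Pathwise Sampling Breaks the Privacy of Gaussian Process Posteriors: A Sharp Threshold in the Number of Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact draw from a Gaussian process (GP) posterior is differentially private (DP), even when the whole function is released. Such a function cannot be stored. The standard substitute is the decoupled sampler, which applies the exact data update to a prior made of $F$ random Fourier features. We ask whether this sampler inherits the guarantee. As a function it does not, for any $F$: one draw determines every training covariate. When only the values on an $N$-point grid are released, we determine how many features privacy requires. For a Matérn-$\nu$ kernel in dimension $d$, and a dataset that is not too large relative to the grid, the answer is $\Theta(N^{1+2\nu/d})$, with no logarithmic gap. Below this threshold a rank test locates the records of any dataset from one draw and forces $\varepsilon\gtrsim N^{1/d}$. Above it the sampler satisfies a Rényi-DP bound of the same form as the exact posterior. For the RBF kernel the threshold is $\exp(\Theta(N^{1/d}))$.

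## 1 INTRODUCTION

The randomness of a learning algorithm can protect its training data without added noise. Maciazek (2026) recently proved this for GP regression. A posterior sample path satisfies Rényi-DP with respect to both covariates and responses, and the bound does not depend on where or how often the path is evaluated. This covers the uses in which a draw is needed as a function, such as maximising it or drawing a map from it.

In those uses the draw is commonly computed by *decoupled*, or *pathwise*, sampling (Wilson et al., 2020). One draws a random trigonometric sum in place of the prior and adds one kernel function per training point. The result has exactly the posterior mean and covariance, and it converges to the posterior as the number of features grows. It is tempting to give it the same privacy certificate.

We show that this is unsafe. In an exact draw, the kernel functions centred at the records are masked by prior fluctuations at every frequency. A finite trigonometric sum masks only the frequencies that it contains. Privacy therefore depends on the rarest frequencies visible in the release, although these contribute almost nothing to the mean-square error.

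**Threat Model and Main Contributions.** The adversary sees one decoupled draw, either as a function or on a public grid. The kernel and hyperparameters are public. Our attacks use no knowledge of the features or of any record. Our guarantees hold even if the features are published.

1. For every stationary kernel with a spectral density and every $F$, the released function determines the training covariates exactly (Theorem 3.1).
2. For Matérn kernels on a grid, we give a polynomial-time reconstruction attack that works for every dataset (Theorem 3.2). It rules out privacy when $F\le cN^{1+2\nu/d}$.
3. We prove that $F\ge CN^{1+2\nu/d}$ features restore privacy when the dataset is not too large (Theorem 4.1). For the RBF kernel we show that exponentially many features are necessary and sufficient (Theorem 4.2).

**Prior Work.** The closest work is Maciazek (2026), which treats exact draws. Our results do not conflict with it, and our final divergence calculation follows its method. Wilson et al. (2020) bound the Wasserstein error of the decoupled sampler, which gives no privacy guarantee.

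Chaudhuri et al. (2011) observed that a kernel expansion discloses its centres, and Hall et al. (2013) showed that GP noise hides it. Theorem 3.1 is the same observation for noise of finite rank. Grosse et al. (2018) attack the deterministic predictions of a GP. Mironov (2012) gave the classical example of an implementation that destroys the privacy of an ideal mechanism.

Random Fourier features are due to Rahimi and Recht (2007). Their leverage-score analysis (Bach, 2017; Avron et al., 2017) uses matrix concentration and carries a logarithmic factor. To avoid that factor we prove a sampling inequality modelled on Kovrijkine's (2001) proof of the Logvinenko–Sereda theorem. Our attack uses the fact behind Prony's method, that a short exponential sum has a Toeplitz matrix of low rank. To our knowledge, the privacy of the decoupled sampler has not been studied before.

## 2 PROBLEM SETUP

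A dataset $D$ consists of $n$ records $(x_i,y_i)$ with $x_i\in[0,1]^d$ and $|y_i|\le M_Y$. We write $D\sim D'$ if the two datasets differ in one record. The prior covariance is $\sigma^2k$ and the noise variance is $\sigma^2r^2$. With $K=k(X,X)$, the posterior is $\mathcal{GP}(\mu_D,\sigma^2k_D)$, where
$$\mu_D(x)=k(x,X)(K+r^2I)^{-1}y,\qquad k_D(x,x')=k(x,x')-k(x,X)(K+r^2I)^{-1}k(X,x').$$

The kernel is stationary: $k(x,x')=\kappa(x-x')$ with $\kappa(u)=\int e^{i\omega\cdot u}p(\omega)\,d\omega$ for an even probability density $p$. For the RBF kernel $p$ is $\mathcal N(0,\ell^{-2}I)$. For the Matérn-$\nu$ kernel $p$ is a Student density, and hence a Gaussian scale mixture. We use only the two resulting properties
$$p(\omega)\asymp(1+|\omega|)^{-2\nu-d},\qquad \kappa(u)=\mathbb E\,e^{-\Theta|u|^2}\ \text{ for a random }\Theta>0. \tag{1}$$
Positive constants $c,C$ depend only on the kernel and on $d$, and may change from line to line.

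**Definition 2.1 (Decoupled sampler).** Draw independent frequencies $\omega_j\sim p$, phases $\vartheta_j\sim\mathrm{Unif}[0,2\pi)$ and standard normal variables $w_j,\xi_i$, for $j\le F$ and $i\le n$. The *features* are $\varphi_j(x)=\sqrt2\cos(\omega_j\cdot x+\vartheta_j)$. With $g=F^{-1/2}\sum_jw_j\varphi_j$, the sampler returns
$$\tilde f_D=\sigma g+\sum_{i=1}^n\beta_i\,k(\cdot,x_i),\qquad \beta=(K+r^2I)^{-1}\big(y-\sigma g(X)-\sigma r\xi\big). \tag{2}$$

If $g$ were an exact prior draw, (2) would be an exact posterior draw.

The *grid release* is $\tilde f_D(Z)$, where $Z=h\mathbb Z^d\cap[-1,2]^d$ and $1/h$ is an integer. It has $N=|Z|\asymp h^{-d}$ entries. The margin gives every record grid points on all sides. A release is $(\varepsilon,\delta)$-DP if $\Pr_D[S]\le e^\varepsilon\Pr_{D'}[S]+\delta$ for all $D\sim D'$ and all events $S$. We write $D_\alpha$ for the Rényi divergence of order $\alpha$.

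## 3 RECONSTRUCTION FROM A SINGLE DRAW

**Theorem 3.1 (Function release).** *Let $k$ be any stationary kernel with a spectral density, and let $F\ge1$. For every $D$, the function $\tilde f_D$ on $\mathbb R^d$ almost surely determines the set $\{x_1,\dots,x_n\}$. If the covariates are distinct, it also determines every $y_i-\sigma r\xi_i$. The release is not $(\varepsilon,\delta)$-DP for any $\varepsilon<\infty$ and $\delta<1$.*

One might hope that this failure needs infinitely many evaluations at infinite precision. The following attack shows that it does not.

**The rank test.** Fix an integer stride $b$ and an integer window size $q\le1/(bh)$. For a grid point $z\in[0,1]^d$, form the $q^d\times q^d$ Toeplitz matrix
$$T_z(f)=\big[f\big(z+bh(m-m')\big)\big]_{m,m'\in\{0,\dots,q-1\}^d}.$$
Let $\operatorname{med}T$ denote the $\lceil q^d/2\rceil$-th largest singular value of $T$. Given a threshold $\theta$, the adversary outputs
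$$\widehat X=\{z\in Z\cap[0,1]^d:\ \operatorname{med}T_z(\tilde f_D)>\theta\}.$$
The problem parameters enter through $\Gamma=2+n+F+1/h+r+1/r+M_Y/\sigma$.

**Theorem 3.2 (Grid reconstruction).** *For a Matérn-$\nu$ kernel there are constants $b,C,C'$ with the following property. Let $0<\delta<1/2$, let $\theta=\sigma\delta\Gamma^{-C'}$, and let*
$$C\max\big\{\log(\Gamma/\delta),\,(Fh^{2\nu})^{1/d}\big\}\le q\le\frac1{bh}.$$
*Then for every $D$, with probability at least $1-\delta$:*

1. *$\widehat X$ contains a grid point nearest to each covariate;*
2. *every point of $\widehat X$ is within $4\sqrt d\,bhq$ of a covariate.*

*This remains true if each released value is perturbed arbitrarily by at most $\theta/(2q^d)$.*

With the smallest admissible $q$, the covariate set is recovered to Hausdorff distance of order
$$\max\big\{h\log(\Gamma/\delta),\ (Fh^{2\nu+d})^{1/d}\big\}.$$
For $F\le h^{-2\nu}$ this is the grid resolution, up to a logarithm. The parameters $r$, $\sigma$ and $n$ appear only inside the logarithm. Stronger regularisation, which is what protects an exact draw, therefore gives almost no protection here.

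The proof is in Appendix A. Away from the records, the draw is locally a polynomial of low degree plus about $Fh^{2\nu}$ fast sinusoids, so $T_z$ is close to a matrix of low rank. A record near $z$ adds a random multiple of a matrix of full rank.

**Corollary 3.3.** *For a Matérn-$\nu$ kernel, suppose that $F\le cN^{1+2\nu/d}$ and $\log\Gamma\le c/h$. If the grid release is $(\varepsilon,1/2)$-DP, then $\varepsilon\ge cN^{1/d}$.*

## 4 RÉNYI-DP BOUNDS FOR THE DECOUPLED SAMPLER

As for exact sampling, leakage through the mean is controlled by a sensitivity. We use the largest prediction residual
$$G_n=\sup|y-\mu_{D_-}(x)|,$$
where the supremum is over datasets $D_-$ of size $n-1$ and records $(x,y)$. Maciazek (2026) shows that $G_n\le M_Y(1+\sqrt n/(2r))$ in general, and that $G_n\le2M_Y$ for the exponential kernel on the line. For $r\ge1$ and $\alpha\le1+r^2/2$, Theorem 3.1 of that paper bounds the divergence between exact draws by an absolute constant times $\alpha r^{-4}(1+G_n^2/\sigma^2)$.

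We recover a bound of this form. Let $\tilde\Pi_D$ be the law of $\tilde f_D(Z)$ given the features.

**Theorem 4.1 (Privacy above the threshold).** *Let $k$ be Matérn-$\nu$. For every $A\ge1$ there are constants $C_A,h_A>0$ with the following property. Suppose that $r\ge1$, $h\le h_A$ and*
$$F\ge C_A\,N\big(h^{-2\nu}+n/r^2\big). \tag{3}$$
*Then for each $D\sim D'$, with probability at least $1-h^A$ over the features,*
$$D_\alpha(\tilde\Pi_D\|\tilde\Pi_{D'})\le\varepsilon_\alpha:=\frac{C_0\,\alpha}{r^4}\Big(1+\frac{G_n^2}{\sigma^2}\Big)\qquad\text{for }1<\alpha\le1+\frac{r^2}{112}, \tag{4}$$
*where $C_0$ is an absolute constant. For every $0<\delta<1$, the grid release together with the features is therefore $\big(\varepsilon_\alpha+\frac{\log(1/\delta)}{\alpha-1},\ \delta+h^A\big)$-DP.*

When $n\le r^2h^{-2\nu}$, condition (3) asks for $F\gtrsim N^{1+2\nu/d}$ and matches Corollary 3.3. Multiplying $F$ by a constant then takes $\varepsilon$ from at least $cN^{1/d}$ to a value that does not grow with $N$. For a planar Matérn-$5/2$ model the threshold is of order $N^{7/2}$.

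The proof is in Appendix B. The difficulty is that, at this value of $F$, the sampled frequencies still leave holes. We do not approximate the whole covariance matrix. We show that the holes reduce it by at most a small power of $h$, while the one direction in which a record acts is approximated to a larger power of $h$.

**Theorem 4.2 (RBF kernel).** *Let $k$ be the RBF kernel and let $h\le c$.*

1. *If $\log\Gamma\le c/h$, which allows $F$ exponentially large in $1/h$, then every $(\varepsilon,1/2)$-DP guarantee for the grid release has $\varepsilon\ge c/h$.*
2. *If $r\ge1$ and $F\ge e^{C/h}(1+n/r^2)^2$, then for each $D\sim D'$ the bound (4) holds with probability at least $1-e^{-1/h}$ over the features.*

## 5 DISCUSSION AND LIMITATIONS

The leak comes from using an approximate prior with an exact update, and there are two simple ways to avoid it. One can sample the posterior exactly at public points and then extend the draw without looking at the data again, which is post-processing. One can also use the features in both the prior and the update. That gives an exact posterior for a different kernel, to which the theorem of Maciazek (2026) applies.

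Our results are theoretical, and we have not optimised the constants. We do not know whether the term $n/r^2$ in (3) is necessary, so sharpness is proved only for $n\le r^2h^{-2\nu}$. The grid results concern independent frequencies drawn from $p$. The Matérn attack tolerates polynomially small errors, whereas our RBF test uses a number of digits of order $h^{-1}\log(1/h)$.

**Conclusions.** The privacy of GP posterior sampling does not pass to the standard method for computing sample paths. No number of features suffices for a function release. On a grid the required number grows faster than the size of the grid, and it grows with the smoothness of the kernel.

# Supplementary Materials

## A PROOFS OF THE RECONSTRUCTION RESULTS

Given $g$, the vector $\beta$ is Gaussian with precision matrix $(K+r^2I)^2/(\sigma r)^2$. Since $\|K\|\le n$, the variable $\beta_i$ has conditional standard deviation at least $\sigma r/(n+r^2)$ given $g$ and the other coefficients. Hence for every interval $I$,
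$$\Pr\big[\beta_i\in I\mid g,(\beta_j)_{j\ne i}\big]\le|I|\,\frac{n+r^2}{\sigma r}. \tag{5}$$

*Proof of Theorem 3.1.* The function $\tilde f_D$ is the Fourier transform of a finite complex measure. This measure has atoms at the points $\pm\omega_j$ and an absolutely continuous part with density $p(\omega)\sum_i\beta_ie^{-i\omega\cdot x_i}$. So $\tilde f_D$ determines the real-analytic function $\sum_i\beta_ie^{-i\omega\cdot x_i}$ on a set of positive measure. It therefore determines $\sum_i\beta_i\delta_{x_i}$. By (5), the total mass at each covariate is almost surely nonzero. The definition of $\beta$ also gives
$$\tilde f_D(x_i)+r^2\beta_i=y_i-\sigma r\xi_i.$$

If $D\sim D'$ have different covariate sets, the two laws are carried by disjoint $\sigma$-compact families of continuous functions. The values at rational points then define an event of probability one under $D$ and zero under $D'$. ∎

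For the rest of this section $k$ is Matérn-$\nu$ and $s=bh\le1$.

**Lemma A.1 (A nearby record gives full rank).** *For a sufficiently large constant $b$, and whenever $|z-x|_\infty\le h/2$, all singular values of $T_z(k(\cdot,x))$ are at least $ch^{2\nu}$.*

*Proof.* Write $T=T_z(k(\cdot,x))$. For a real vector $a$, put $P(\omega)=\sum_ma_me^{is\omega\cdot m}$. Then
$$a^TTa=\int|P(\omega)|^2\cos\big(\omega\cdot(z-x)\big)\,p(\omega)\,d\omega .$$
On each period cell $\frac{2\pi}s\big(j+[-\frac12,\frac12]^d\big)$, $j\in\mathbb Z^d$, the integral of $|P|^2$ is $(2\pi/s)^d|a|^2$.

The cosine is at least $1/2$ on the ball $|\omega|\le1/(\sqrt d\,h)$. For $b\ge4\pi d$ this ball contains the cell $j=0$. By (1), the ball contributes at least $c_1s^{2\nu}|a|^2$.

A cell that is not contained in the ball has $|j|\ge b/(4\pi\sqrt d)$, and $|\omega|\ge\pi|j|/s$ on it. By (1), the exterior of the ball contributes at most
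$$Cs^{2\nu}|a|^2\sum_{|j|\ge b/(4\pi\sqrt d)}|j|^{-2\nu-d}\le C_1b^{-2\nu}s^{2\nu}|a|^2$$
in absolute value. The constants $c_1,C_1$ do not depend on $b$. Choose $b$ with $C_1b^{-2\nu}\le c_1/2$, and use $|Ta|\,|a|\ge a^TTa$. ∎

**Lemma A.2 (An empty window gives low rank).** *Let $q\ge4$, $t=\lfloor q/4\rfloor$ and $S=\sigma\sqrt{2/F}\,\|w\|_1+\|\beta\|_1$. Suppose that fewer than $q^d/8$ frequencies satisfy $|\omega_j|>1/(48\sqrt d\,s)$. If every covariate is at distance at least $4\sqrt d\,sq$ from $z$, then*
$$\operatorname{med}T_z(\tilde f_D)\le2^{1-t}q^dS.$$

*Proof.* The matrix involves only points $z+u$ with $|u|\le\sqrt d\,sq$. We approximate the terms of (2) by their Taylor polynomials in $u$ of total degree less than $t$.

If $|\omega_j|\le1/(48\sqrt d\,s)$, then $|\omega_j\cdot u|\le q/48\le t/6$. The Taylor error of the corresponding cosine is at most $(t/6)^t/t!\le2^{-t}$.

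For a covariate $x_i$, put $v=z-x_i$, so that $|v|\ge4|u|$. For complex $\zeta$ with $|\zeta|\le2$,
$$\operatorname{Re}\big[(v+\zeta u)\cdot(v+\zeta u)\big]\ge(|v|-2|u|)^2-4|u|^2\ge0.$$
By (1), the function $\zeta\mapsto\kappa(v+\zeta u)$ extends holomorphically to $|\zeta|<2$ with modulus at most one. Cauchy's estimates bound its Taylor error at $\zeta=1$ by $2^{1-t}$.

Thus, up to a uniform error $2^{1-t}S$, the draw equals a polynomial of degree less than $t$ plus fewer than $q^d/8$ sinusoids. Each column of the polynomial's Toeplitz matrix is a polynomial in $m$ of degree less than $t$, so that matrix has rank at most $t^d\le q^d/4$. Each sinusoid contributes rank at most two. The total rank is less than $q^d/2$, and the error matrix has norm at most $2^{1-t}q^dS$. ∎

*Proof of Theorem 3.2.* The permitted perturbation changes each singular value by at most $\theta/2$. It suffices to show, for the unperturbed draw, that $\operatorname{med}T_z>2\theta$ at the nearest grid points and $\operatorname{med}T_z\le\theta/2$ at the distant ones.

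*Nearest grid points.* Let $z$ be nearest to $x_i$. Condition on $g$ and $(\beta_j)_{j\ne i}$. Then $T_z(\tilde f_D)=\beta_iT+T'$, where $T=T_z(k(\cdot,x_i))$ and $T'$ is fixed.

Suppose that two values $\beta_i,\beta_i'$ both give a median singular value at most $2\theta$. Since $2\lceil q^d/2\rceil-1\le q^d$, Weyl's inequality shows that the smallest singular value of $(\beta_i-\beta_i')T$ is at most $4\theta$. By Lemma A.1, all such values lie in an interval of length $C\theta h^{-2\nu}$. By (5) and a union bound, the probability of missing some record is at most
$$C\theta h^{-2\nu}\,\frac{n(n+r^2)}{\sigma r}.$$
This is at most $\delta/3$ when $C'$ is large.

*Distant grid points.* By (1), the number of frequencies above $1/(48\sqrt d\,s)$ is binomial with mean $O(Fh^{2\nu})$. The assumption on $q$ makes this mean at most $q^d/48$. By Chernoff's bound, the hypothesis of Lemma A.2 fails with probability at most $2^{-q^d/8}\le\delta/3$.

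From (2),
$$\mathbb ES\le\sigma\sqrt{2F}+nr^{-2}\big(M_Y+\sigma\sqrt{1+r^2}\big)\le\sigma\Gamma^{C}.$$
Since $q\ge C\log(\Gamma/\delta)$, Markov's inequality gives $2^{1-t}q^dS\le\theta/2$ with probability at least $1-\delta/3$. On these two events, Lemma A.2 applies to all distant $z$ at once. ∎

*Proof of Corollary 3.3.* Let $D$ have all its covariates at the origin, and let $D'$ move one of them to $e_1=(1,0,\dots,0)$. Apply Theorem 3.2 with $q=\lfloor1/(8\sqrt d\,bh)\rfloor$ and $\delta=e^{-c'/h}$, for a small constant $c'$. The event $e_1\in\widehat X$ has probability at least $1-\delta$ under $D'$ and at most $\delta$ under $D$. Hence $1-\delta\le e^\varepsilon\delta+1/2$, which gives $\varepsilon\ge c/h$. ∎

## B PROOF OF THE RDP BOUND

Let $D$ and $D'$ be obtained by adding $(x,y)$ and $(x',y')$ to a common dataset $D_-$ with covariates $X_-$. Define the weight vectors
$$B_z=\big(k(X_-,X_-)+r^2I\big)^{-1}k(X_-,z),$$
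and let $B$ be the matrix with columns $B_z$, $z\in Z$. Put
$$u_j=\varphi_j(Z)-B^T\varphi_j(X_-),\qquad \Sigma=k_{D_-}(Z,Z),\qquad \psi_x=k_{D_-}(Z,x),\qquad v(x)=k_{D_-}(x,x).$$
Given the features, $\tilde f_{D_-}$ is Gaussian with mean $\mu_{D_-}$. Its covariance on $Z$ is $\sigma^2\tilde\Sigma$ and its variance at $x$ is $\sigma^2\tilde v(x)$, where
$$\tilde\Sigma=\frac1F\sum_ju_ju_j^T+r^2B^TB,\qquad \tilde v(x)=\frac1F\sum_j\big(\varphi_j(x)-B_x^T\varphi_j(X_-)\big)^2+r^2|B_x|^2 .$$
Since $\mathbb E[\varphi_j(z)\varphi_j(z')]=k(z,z')$, expanding the products gives
$$\mathbb E\tilde\Sigma=\Sigma,\qquad \mathbb E\tilde v(x)=v(x)\le1,\qquad \mathbb E[\varphi_j(x)u_j]=\psi_x .$$
In particular $r^2B^TB\preceq\Sigma$ and $r^2|B_x|^2\le1$. Each squared term in $\tilde v(x)$ is therefore at most $4(1+n/r^2)$ and has mean at most one. Bernstein's inequality gives
$$\Pr[\tilde v(x)>2]\le\exp\Big(-\frac F{11(1+n/r^2)}\Big). \tag{6}$$

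**Lemma B.1 (Changing one record).** *Let $r\ge1$ and fix the features. Suppose that $\tilde\Sigma\succ0$, and that*
$$\psi_x^T\tilde\Sigma^{-1}\psi_x\le4,\qquad\tilde v(x)\le2$$
*hold, and likewise for $x'$. Then (4) holds.*

*Proof.* The function $\tilde f_D-\sigma g$ is the posterior mean for the responses $y-\sigma g(X)-\sigma r\xi$. The usual one-point update of a posterior mean gives
$$\tilde f_D(Z)=\tilde f_{D_-}(Z)+\frac{y-\tilde f_{D_-}(x)-\sigma r\xi_n}{v(x)+r^2}\,\psi_x .$$
Multiply by $\tilde\Sigma^{-1/2}/\sigma$, which does not change the divergence. The right side becomes $U-Y\chi$, where $U$ has identity covariance and
$$|\chi|\le2/r^2,\qquad|\mathbb EY|\le G_n/\sigma,\qquad\operatorname{Var}Y=\tilde v+r^2 .$$
The vector $\varrho=\operatorname{Cov}(U,Y)$ satisfies $|\varrho|^2\le\tilde v$, because $\xi_n$ is independent of $U$. The transformed covariance is
$$\begin{aligned}R_D&=I-\chi\varrho^T-\varrho\chi^T+(\tilde v+r^2)\chi\chi^T\\&=I-\frac{\varrho\varrho^T}{\tilde v+r^2}+(\tilde v+r^2)\Big(\chi-\frac\varrho{\tilde v+r^2}\Big)\Big(\chi-\frac\varrho{\tilde v+r^2}\Big)^T .\end{aligned}$$
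The first line gives $R_D\preceq(1+18/r^2)I$, and the second gives $R_D\succeq(1+2/r^2)^{-1}I$. The same holds for $R_{D'}$.

Put $\tau=56/r^2$. The eigenvalues $\lambda_i$ of $R_{D'}^{-1/2}R_DR_{D'}^{-1/2}$ lie in $[(1+\tau)^{-1},1+\tau]$. By the second line above, at most two of them exceed one and at most two are below one.

Let $R_\alpha=\alpha R_{D'}-(\alpha-1)R_D$. Since $(\alpha-1)\tau\le1/2$, we have $R_\alpha\succeq R_{D'}/2\succeq I/6$. Let $\Delta$ be the difference of the transformed means. The Gaussian formula (Gil et al., 2013) reads
$$D_\alpha=\frac\alpha2\Delta^TR_\alpha^{-1}\Delta+\sum_i\phi(\lambda_i),\qquad \phi(\lambda)=-\frac{\log\lambda}2-\frac{\log(\alpha-(\alpha-1)\lambda)}{2(\alpha-1)} .$$
As $|\Delta|\le4G_n/(\sigma r^2)$, the first term is at most $48\alpha G_n^2/(\sigma^2r^4)$.

The function $\phi$ vanishes at one, decreases before it and increases after it. So the sum is at most
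$$2\phi(1+\tau)+2\phi\Big(\frac1{1+\tau}\Big)=-\frac1{\alpha-1}\log\Big(1-\frac{\alpha(\alpha-1)\tau^2}{1+\tau}\Big)\le2\alpha\tau^2 .$$
The last step uses $-\log(1-u)\le2u$ for $0\le u\le1/2$. ∎

### B.1 A sampling inequality without a logarithmic factor

We use two published results.

- *Remez inequality* (Brudnyi and Ganzburg, 1973). Let $Q\subset\mathbb R^d$ be a cube, let $E\subset Q$ have positive measure, and let $\Pi$ be a real polynomial of degree at most $t$. Then $\sup_Q|\Pi|\le(4d|Q|/|E|)^t\sup_E|\Pi|$. Taking the real part of a rotation extends this to complex polynomials.
- *Net theorem* (Blumer et al., 1989). Consider the sets $\{f\ge0\}$, where $f$ ranges over a $V$-dimensional space of continuous real functions. This class has VC dimension at most $V$. A sample of $m\ge CV$ independent points meets every such set of probability at least $1/6$, except with probability $2e^{-cm}$.

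**Lemma B.2.** *Let $k$ be Matérn-$\nu$ and let $A\ge1$. Suppose that $h\le h_A$ and $F\ge C_ANh^{-2\nu}$. Then, with probability at least $1-h^{A+1}$, for every $a\in\mathbb R^Z$ there is a set $J$ of at most $N$ indices such that*
$$\sum_{j\in J}\big(a^T\varphi_j(Z)\big)^2\ge h^\nu N|a|^2 .$$

*Proof.* Put
$$t=\Big\lceil\frac{\nu\log(1/h)}{4\log(8d)}\Big\rceil,\qquad\epsilon=\frac1{32ed^2}.$$
Partition $[-\pi/h,\pi/h]^d$ into equal cubes $Q$ of side $l\in[\epsilon t/2,\epsilon t]$. For small $h$ there are at most $N$ cubes, and $t\ge4$.

*Step 1: the frequencies in each cube detect every polynomial.* Let $\Pi$ be a complex polynomial of degree less than $t$. By the Remez inequality, $|\Pi|\ge(8d)^{-t}\sup_Q|\Pi|$ on at least half of $Q$. A uniform phase has cosine at least $1/2$ with probability $1/3$. So the set
$$\Big\{(\omega,\vartheta)\in Q\times[0,2\pi):\ \operatorname{Re}\big(e^{i\vartheta}\Pi(\omega)\big)\ge\tfrac12(8d)^{-t}\sup_Q|\Pi|\Big\} \tag{7}$$
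has uniform probability at least $1/6$. These sets come from a function space of dimension at most $2t^d+1$.

By (1), $p\ge ch^{2\nu+d}$ on $Q$. Thinning the sample therefore yields a binomial number of independent uniform points in $Q\times[0,2\pi)$, with mean at least $cFh^{2\nu+d}l^d\ge c'C_At^d$. For large $C_A$, Chernoff's bound and the net theorem show that these points meet every set (7), except with probability $3e^{-c''C_At^d}$. Since $t\ge c\log(1/h)$, a large $C_A$ makes this hold in all cubes with probability at least $1-h^{A+1}$. Assume from now on that it does.

*Step 2: local polynomial approximation.* Given $a$, put $P(\omega)=\sum_za_ze^{i\omega\cdot z}$. Then
$$a^T\varphi_j(Z)=\sqrt2\operatorname{Re}\big(e^{i\vartheta_j}P(\omega_j)\big).$$
Take $L^2$ norms over $[-\pi/h,\pi/h]^d$. Parseval's identity gives $\|P\|_2^2=(2\pi/h)^d|a|^2$, and $\|\partial^\iota P\|_2\le2^{|\iota|}\|P\|_2$ for every multi-index $\iota$. Define
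$$E(\omega)=\sum_{|\iota|\ge t}\frac{l^{|\iota|}}{\iota!}\,|\partial^\iota P(\omega)| .$$
Then
$$\|E\|_2\le\sum_{m\ge t}\frac{(2dl)^m}{m!}\,\|P\|_2\le2(16d)^{-t}\|P\|_2 .$$
Let $E_Q$ be the minimum of $E$ on the closed cube $Q$. Let $\Pi_Q$ be the Taylor polynomial of $P$ of degree less than $t$ at a minimiser. Then $\sup_Q|P-\Pi_Q|\le E_Q$ and $\sum_Ql^dE_Q^2\le\|E\|_2^2$.

*Step 3: summation.* For each $Q$, choose an index $j$ such that $(\omega_j,\vartheta_j)$ lies in the set (7) for $\Pi_Q$. Write $Y_Q=a^T\varphi_j(Z)$. Then
$$\sup_Q|P|\le2(8d)^t|Y_Q|+3(8d)^tE_Q .$$
Minkowski's inequality gives
$$\|P\|_2\le2(8d)^t\Big(l^d\sum_QY_Q^2\Big)^{1/2}+6\cdot2^{-t}\|P\|_2 .$$
The last term is at most $\|P\|_2/2$. Hence
$$\sum_QY_Q^2\ge c\,(8d)^{-2t}t^{-d}N|a|^2 .$$
Since $(8d)^{-2t}\ge ch^{\nu/2}$, the right side is at least $h^\nu N|a|^2$ for small $h$. ∎

### B.2 Proof of Theorem 4.1

We verify the hypotheses of Lemma B.1. Constants may now depend on $A$, and we take $C_A\ge1$. We use two inequalities of Tropp (2012).

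- If independent positive semidefinite $N\times N$ matrices have norm at most $L$ and their means sum to $I$, then their sum is $\succeq I/2$, except with probability $Ne^{-1/(8L)}$.
- If independent centred vectors in $\mathbb R^N$ have norm at most $L$ and total mean square at most $V$, then their sum has norm below $u$, except with probability $(N+1)\exp\big(-u^2/(2V+2Lu/3)\big)$.

*Step 1: a regularised lower bound.* Let $C_1\ge1$ be a large constant. Put
$$\Lambda=\log(1/h),\qquad\gamma=C_1\Lambda N/F,\qquad H=\Sigma+\gamma I .$$
For every $a$, the Cauchy–Schwarz inequality gives
$$(a^Tu_j)^2\le2\big(\sqrt N|a|+\sqrt n|Ba|\big)^2\le2\Big(\frac N\gamma+\frac n{r^2}\Big)a^THa .$$
By (3) we have $n/r^2\le F/N$, and $N\ge C_1\Lambda$ for small $h$. Therefore
$$u_j^TH^{-1}u_j\le\frac{4F}{C_1\Lambda}. \tag{8}$$
Apply the first inequality to the matrices
$$F^{-1}H^{-1/2}\big(u_ju_j^T+r^2B^TB+\gamma I\big)H^{-1/2},$$
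whose norms are at most $5/(C_1\Lambda)$. With probability at least $1-h^{A+1}$, it gives $H\preceq2(\tilde\Sigma+\gamma I)$.

*Step 2: removing the regularisation.* We have $|a^T\varphi_j(Z)|\le|a^Tu_j|+\sqrt{2n}\,|Ba|$. On the event of Lemma B.2, it follows that
$$h^\nu N|a|^2\le2\sum_j(a^Tu_j)^2+4Nn|Ba|^2\le4F\,a^T\tilde\Sigma a .$$
So $\tilde\Sigma\succ0$. Together with Step 1 this gives
$$H\preceq10C_1\Lambda h^{-\nu}\,\tilde\Sigma . \tag{9}$$

*Step 3: the direction of the changed record.* Let $\hat\psi_x=F^{-1}\sum_j\varphi_j(x)u_j$. By Cauchy–Schwarz, $(a^T\hat\psi_x)^2\le2a^T\tilde\Sigma a$ for all $a$. Thus $|\tilde\Sigma^{-1/2}\hat\psi_x|\le\sqrt2$.

The independent vectors $\varphi_j(x)H^{-1/2}u_j$ have mean $H^{-1/2}\psi_x$. Their mean square is at most $2\operatorname{tr}(H^{-1}\Sigma)\le2N$, and by (8) their squared norm is at most $8F/(C_1\Lambda)$. With probability at least $1-h^{A+1}$, the second inequality gives
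$$|H^{-1/2}(\hat\psi_x-\psi_x)|\le C\sqrt{N\Lambda/F}\le Ch^\nu\sqrt\Lambda .$$
Combining this with (9), for small $h$ we obtain
$$|\tilde\Sigma^{-1/2}\psi_x|\le\sqrt2+C\Lambda h^{\nu/2}\le2 .$$

The same argument applies to $x'$. By (3) and (6), each of the bounds $\tilde v(x)\le2$ and $\tilde v(x')\le2$ fails with probability at most $e^{-N/11}$. The total failure probability is at most $h^A$ for small $h$, and Lemma B.1 gives (4).

Finally, the features have the same law under $D$ and $D'$. Apply the Rényi-to-DP conversion (Mironov, 2017) conditionally on the features, and add the failure probability to $\delta$. ∎

## C THE RBF KERNEL

*Proof of Theorem 4.2(1).* Let $D$ have all its covariates at the origin, and let $D'$ move the last one to $he_1$. Let $m$ be the largest odd integer with $m\le1/h$. Define $\nabla f(z)=f(z+he_1)-f(z-he_1)$. The adversary computes $S=\nabla^m\tilde f(0)$.

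Since $\kappa$ is even and $m$ is odd, records at the origin contribute nothing to $S$. Let $\omega\sim\mathcal N(0,\ell^{-2})$. For the moved record,
$$\big|\nabla^mk(\cdot,he_1)(0)\big|=2^m\,\mathbb E\sin^{m+1}(h\omega)\ge(2c_1h\sqrt m)^m$$
for a constant $c_1>0$. Indeed, the event $\sqrt m\le|\omega|\le2\sqrt m$ has probability at least $e^{-Cm}$, and on it $|\sin(h\omega)|\ge h\sqrt m/2$.

Set $\theta=\sigma(c_1h\sqrt m)^m$. By (5),
$$\Pr\nolimits_{D'}\big[|S|\le\theta\big]\le2^{1-m}(n+r^2)/r .$$
Except with probability $2Fe^{-cm}$, the first coordinate of every frequency is at most $c_1\sqrt m/4$ in absolute value. On that event and under $D$, the statistic $S$ is conditionally centred with variance at most $2\cdot4^{-m}\theta^2$. Hence
$$\Pr\nolimits_D\big[|S|>\theta\big]\le2Fe^{-cm}+2\cdot4^{-m}.$$
When $\log\Gamma$ is at most a small multiple of $1/h$, both error probabilities are at most $e^{-c'/h}$. The proof concludes as for Corollary 3.3. ∎

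*Proof of Theorem 4.2(2).* Put $q=3/h$ and $P(\omega)=\sum_za_ze^{i\omega\cdot z}$. We claim that
$$|P(\omega)|^2\le\Xi(\omega)\int|P|^2p,\qquad\Xi(\omega)=\prod_{i=1}^dC^q\big(1+\omega_{(i)}^2/q\big)^q, \tag{10}$$
where $\omega_{(i)}$ are the coordinates of $\omega$. Since $p$ is a product density, it suffices to prove this for $d=1$ and complex $a$.

In that case $e^{i\omega}P(\omega)$ is a polynomial of degree at most $q$ in $e^{ih\omega}$. Interpolate it at the nodes
$$\omega^{(j)}=(j+\upsilon)/\sqrt q,\qquad0\le j\le q,$$
where $\upsilon\in[0,1]$. We have
$$\big|e^{ih\omega^{(j)}}-e^{ih\omega^{(j')}}\big|\ge\frac{2h|j-j'|}{\pi\sqrt q},\qquad\big|e^{ih\omega}-e^{ih\omega^{(j)}}\big|\le h\big(|\omega|+2\sqrt q\big).$$
Using $j!(q-j)!\ge(q/2e)^q$, each Lagrange basis function has modulus at most $\big(\pi e(2+|\omega|/\sqrt q)\big)^q$. Therefore
$$|P(\omega)|^2\le C^q(1+\omega^2/q)^q\sum_j|P(\omega^{(j)})|^2 .$$
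Average over $\upsilon$, and use $p\ge e^{-Cq}$ on $[0,2\sqrt q]$. This proves (10). Gaussian moment bounds give $\mathbb E\,\Xi(\omega_j)^2\le e^{C/h}$.

Next, for real $a$, the Minkowski and Cauchy–Schwarz inequalities give
$$\Big(\int|P|^2p\Big)^{1/2}=\big(\mathbb E(a^T\varphi_j(Z))^2\big)^{1/2}\le\big(\mathbb E(a^Tu_j)^2\big)^{1/2}+\sqrt n|Ba|\le\big((1+n/r^2)\,a^T\Sigma a\big)^{1/2}.$$
In particular $\Sigma\succ0$. Since $(a^Tu_j)^2\le4|P(\omega_j)|^2+4n|Ba|^2$, we obtain
$$u_j^T\Sigma^{-1}u_j\le4(1+n/r^2)\big(1+\Xi(\omega_j)\big).$$
By independence of the features,
$$\mathbb E\big\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\Sigma^{-1/2}\big\|_{\mathrm{Frob}}^2\le\frac1F\,\mathbb E\big(u_j^T\Sigma^{-1}u_j\big)^2\le\frac{e^{C/h}(1+n/r^2)^2}F .$$
If the constant in the assumption on $F$ is large enough, Markov's inequality gives $\tilde\Sigma\succeq\Sigma/2$ except with probability $\frac12e^{-1/h}$.

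Positive semidefiniteness of $k_{D_-}$ gives $\psi_x^T\Sigma^{-1}\psi_x\le v(x)\le1$. Hence $\psi_x^T\tilde\Sigma^{-1}\psi_x\le2$, and likewise for $x'$. The bound (6) and Lemma B.1 complete the proof. ∎
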